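# The Negative Border of a Relation with Few Keys

Claude

*Autonomous unpublished manuscript*

An algorithm that finds the minimal keys of a relation by testing attribute sets must test every nonempty maximal non-key. With $N$ rows there can be on the order of $N^2$ of these. We determine how many there can be when the output is small.

Let $k$ be the number of attributes plus the total size of the minimal keys. When $k$ is superpolylogarithmic and subpolynomial in $N$, the worst-case number of maximal non-keys is
$$N\,k^{(1/2+o(1))\log_2\log_k N}.$$
This is $N^{1+o(1)}$, but it exceeds $N$ times any polynomial in $k$. The lower bound is given by explicit relations whose minimal keys all have two attributes.

The upper bound is algorithmic. In the same range, all minimal keys and maximal non-keys can be found within this time bound, apart from transversal computations that do not read the data. If all minimal keys have at most two attributes, the bound covers those computations too. Improving the constant $1/2$ in that case would give an exponential speedup for CNF satisfiability.

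We also show that the standard Armstrong relation for a family of keys has the minimum number of rows up to a factor $k^{O(\log k)}$, and that a factor $k^{\Omega(\log k)}$ can occur.

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Minimal keys, agree sets, negative border, Armstrong relations, hypergraph transversals

## 1. INTRODUCTION

A set of attributes is a key of a relation if it distinguishes all the rows. Listing the minimal keys is a basic task in data profiling, and there are two classical approaches to it.

The first compares every pair of rows, keeps the maximal sets of attributes on which some pair agrees, and runs a hypergraph transversal algorithm [Mannila and Räihä 1994]. The comparisons take time quadratic in the number $N$ of rows, however few keys there are.

The second is the Dualize and Advance algorithm of Gunopulos et al. [2003], which only asks whether given attribute sets are keys. Its authors point out, in their Section 7.1, that on some databases this can save the quadratic cost. Their bound on the number of queries is nearly optimal in terms of the border of the theory. For keys, however, the negative border corresponds to the maximal non-keys, which are part of neither the input nor the required output. So the bound does not say what can be guaranteed for a large relation with few keys.

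We answer this question. Let $k$ be the number of attributes plus the sum of the sizes of the minimal keys. Let $\alpha(N,k)$ be the largest number of maximal non-keys of a relation whose parameters are at most $N$ and $k$. Writing $L=\log_2\log_kN$, we prove that for $36\log_2^2N\le k\le N$,
$$\frac N2\left(\frac{\sqrt k}{6\log_2N}\right)^{L-1}\ \le\ \alpha(N,k)\ \le\ 16k^4N\,(512\,k\ln 2k)^{L/2}.$$
The upper bound also holds for smaller $k$. For example, if $k=N^\varepsilon$ for a small constant $\varepsilon$ and $N$ is large, the answer is $N^{1+(\varepsilon/2)\log_2(1/\varepsilon)\pm O(\varepsilon)}$. To our knowledge, no subquadratic bound was known for arbitrary relations with $k=N^{o(1)}$.

The lower bound limits every algorithm in the query model of Dualize and Advance: none can manage with $N k^{O(1)}$ queries. It also separates keys from frequent sets. The number of maximal frequent sets is at most $N$ times the number of minimal infrequent sets [Boros et al. 2003b], and no inequality of that form holds for keys.

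The upper bound comes from a procedure that replaces the comparison of all pairs. If a set of attributes together with one more attribute $c$ forms a key, then among rows that agree on the set, only a few can have a common value of $c$, meaning one that occurs often in the relation. We use this to cover the relevant pairs by much smaller sets of rows, and we recurse on those sets. Placed inside the Dualize and Advance loop, the procedure reduces all work outside the transversal subroutine to $N^{1+o(1)}$ whenever $k=N^{o(1)}$.

Section 2 fixes the model. Section 3 gives the construction, and a hardness result for algorithms with full access to the data. Section 4 describes and analyzes the splitting procedure. Section 5 applies it to the size of the border, to key discovery, and to Armstrong relations. It also shows that the upper bound fails for functional dependencies. Sections 6 and 7 cover earlier work and open questions.

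## 2. KEY DISCOVERY AS THEORY EXTRACTION

A *relation* $\mathbf r$ is a set of $N\ge2$ distinct rows over a set $R$ of $n$ attributes. The *agree set* $ag(u,v)$ of two distinct rows is the set of attributes in which they have the same value. A set $X\subseteq R$ is a *non-key* if it lies in some agree set, and a *key* otherwise. We write $\mathcal K(\mathbf r)$ for the family of minimal keys and $\mathcal A(\mathbf r)$ for the family of maximal non-keys. An entry is *private* if its value occurs nowhere else in its column.

*Problem* 1. Given $\mathbf r$, compute $\mathcal K(\mathbf r)$.

For a family $\mathcal C$ of attribute sets, let $\|\mathcal C\|=\sum_{E\in\mathcal C}|E|$. A set is *$\mathcal C$-free* if it contains no member of $\mathcal C$. The maximal $\mathcal C$-free sets are the complements of the minimal transversals of $\mathcal C$. In particular, $\mathcal A(\mathbf r)$ consists of the maximal $\mathcal K(\mathbf r)$-free sets.

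Put $k(\mathbf r)=n+\|\mathcal K(\mathbf r)\|$. For integers $N,k\ge2$, let $\alpha(N,k)$ be the maximum of $|\mathcal A(\mathbf r)|$ over relations with at most $N$ rows and $k(\mathbf r)\le k$. Logarithms without a base are binary. We use the abbreviations
$$L=L(N,k)=\log\max\{1,\log_kN\},\qquad \Gamma(N,k)=(512\,k\ln2k)^{L/2}.$$
Running times are for a random access machine that compares two entries in constant time.

### 2.1 Armstrong Relations

Let $\mathcal K$ be a nonempty antichain of nonempty subsets of $R$. An *Armstrong relation* for $\mathcal K$ is a relation whose minimal keys are exactly the members of $\mathcal K$. Let $s(\mathcal K)$ be the least number of rows in such a relation.

Suppose the maximal $\mathcal K$-free sets are $S_1,\dots,S_A$. The *standard* Armstrong relation has a row of zeros and, for each $i$, a row that is $0$ on $S_i$ and $i$ elsewhere. In any Armstrong relation, each $S_i$ is the agree set of some pair of rows. This gives the classical bounds [Demetrovics and Katona 1981; see also Beeri et al. 1984]
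$$\sqrt{2A}<s(\mathcal K)\le A+1. \tag{1}$$

### 2.2 The Query Model

Gunopulos et al. [2003] treat a set as interesting if its complement is a key. After complementation, the positive border of this theory is $\mathcal K(\mathbf r)$ and the negative border is $\mathcal A(\mathbf r)$. A *query algorithm* is a deterministic algorithm that is given $R$ and learns about $\mathbf r$ only by asking whether sets are keys.

**THEOREM 2** [Mannila and Toivonen 1997; Gunopulos et al. 2003, Theorems 10 and 29]. *A query algorithm for Problem 1 must query every nonempty member of $\mathcal A(\mathbf r)$. Dualize and Advance uses at most $|\mathcal A(\mathbf r)|+n|\mathcal K(\mathbf r)|$ queries.*

The lower bound applies to keys for the following reason. If such a member $S$ is not queried, all answers are consistent with a relation whose keys are those of $\mathbf r$ together with $S$. That relation exists by Section 2.1.

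## 3. LOWER BOUNDS AND HARDNESS RESULTS

### 3.1 Relations with Many Maximal Non-keys

Let $p,t\ge1$, and let $F$ be the field with $q=2^p$ elements. For $0\le j\le t$, let $\mathcal P_j$ be the space of multilinear polynomials over $F$ in the variables $z_{j+1},\dots,z_t$. It has dimension $2^{t-j}$, and we identify its elements with bit strings of length $p2^{t-j}$.

For $P\in\mathcal P_0$, $1\le j\le t$ and $a\in F$, consider the restriction $P|_{z_j=a}$. View it as a polynomial in $z_1,\dots,z_{j-1}$ with coefficients in $\mathcal P_j$. Let $\varphi_j(P,a)\in\mathcal P_j$ be its coefficient of $z_1\cdots z_{j-1}$. For $j=1$ this is the whole restriction.

The relation $\mathbf r_{q,t}$ has one row for each $P\in\mathcal P_0$. Its attributes are the quadruples
$$(j,a,i,b),\qquad 1\le j\le t,\quad a\in F,\quad 1\le i\le p2^{t-j},\quad b\in\{0,1\}.$$
If bit $i$ of $\varphi_j(P,a)$ equals $b$, the entry of row $P$ in this attribute is the polynomial $P|_{z_j=a}$. Otherwise the entry is private.

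To describe the keys, call a tuple
$$\omega=(a_1,\dots,a_t,Q_1,\dots,Q_t),\qquad a_j\in F,\quad Q_j\in\mathcal P_j,$$
an *assignment*. Read the attribute $(j,a,i,b)$ as the statement "$a_j=a$, and bit $i$ of $Q_j$ is $b$". Let $S_\omega$ be the set of attributes whose statements are true of $\omega$.

Let $G$ be the graph that joins two attributes when their statements contradict each other. Thus $(j,a,i,b)$ and $(j',a',i',b')$ are adjacent exactly when $j=j'$ and either $a\ne a'$, or $i=i'$ and $b\ne b'$.

**THEOREM 3.** *The minimal keys of $\mathbf r_{q,t}$ are the edges of $G$, and its maximal non-keys are the sets $S_\omega$. It has $N=q^{2^t}$ rows, and*
$$|\mathcal A(\mathbf r_{q,t})|=Nq^{t-1},\qquad q^2\le k(\mathbf r_{q,t})\le(2q\log N)^2.$$

PROOF. We first show that each edge $\{(j,a,i,b),(j,a',i',b')\}$ is a key. Suppose $a\neq a'$. Two rows that agree on both attributes have the same restrictions to $z_j=a$ and to $z_j=a'$. They have degree at most one in $z_j$, so they are the same polynomial. Suppose instead that $a=a'$. Then $i=i'$ and $b\ne b'$, so every row has a private entry in one of the two attributes. In particular, the rows are distinct.

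The statements in an independent set of $G$ are pairwise consistent partial assignments. They therefore extend to a common $\omega$, and the set lies in $S_\omega$. The sets $S_\omega$ are independent, distinct, and of equal size. Hence they are exactly the maximal independent sets of $G$.

Next we show that each $S_\omega$ is a non-key. Put
$$P=\sum_{h=1}^t(z_1-a_1)\cdots(z_{h-1}-a_{h-1})\,Q_h,\qquad P'=P+\prod_{h=1}^t(z_h-a_h).$$
These are distinct members of $\mathcal P_0$, and they have the same restriction to $z_j=a_j$ for every $j$. Consider the summands of $P$ under this restriction. Those with $h>j$ vanish. A summand with $h<j$ does not involve $z_h$, so it contributes nothing to the coefficient of $z_1\cdots z_{j-1}$. The summand with $h=j$ contributes $Q_j$. Thus
$$\varphi_j(P,a_j)=\varphi_j(P',a_j)=Q_j.$$
So both rows have the entry $P|_{z_j=a_j}$ in every attribute $(j,a_j,i,b)$ of $S_\omega$.

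It follows that a set is a key if and only if it contains an edge of $G$. The number of assignments is $q^t\cdot q^{2^t-1}=Nq^{t-1}$.

Finally, $n=2qp(2^t-1)\le2q\log N$, and $k(\mathbf r_{q,t})\le n+n(n-1)=n^2$. There are at least $2q$ attributes, each of degree at least $q-1$, so $k(\mathbf r_{q,t})\ge q^2$. □

*Example* 4. For $q=t=2$ the relation has 16 rows, 12 attributes and 32 maximal non-keys. For $q=2^t$ we have $\log N=t2^t$. Then $k$ is polylogarithmic in $N$, while the number of maximal non-keys per row is $(\log N)^{(1-o(1))\log\log N}$.

The row counts $q^{2^t}$ are far apart. A doubling step fills the gaps.

**COROLLARY 5.** *If $36\log^2N\le k\le N$, then*
$$\alpha(N,k)\ge\frac N2\left(\frac{\sqrt k}{6\log N}\right)^{L-1}.$$

PROOF. Given a relation, take two copies with disjoint sets of values, and add attributes $x$ and $y$. Make $x$ constant on the first copy and private on the second, and do the reverse for $y$. The non-keys are now the old non-keys, extended by at most one of $x$ and $y$. So the numbers of rows and of maximal non-keys both double. The only new minimal key is $\{x,y\}$, so $k(\mathbf r)$ grows by 4.

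Let $\beta=\sqrt k/(6\log N)\ge1$, and let $q$ be the power of two with $\beta<q\le2\beta$. Put $t=\lfloor\log\log_qN\rfloor$, so that $q^{2^t}\le N$. Since $q^2\le k\le N$, we have $t\ge\lfloor L+1\rfloor\ge\max\{1,L\}$.

Double $\mathbf r_{q,t}$ until its number of rows lies in $(N/2,N]$. This takes at most $\log N$ steps. The result satisfies
$$k(\mathbf r)\le(2q\log N)^2+4\log N\le\tfrac49k+\tfrac19k\le k.$$
It has at least $(N/2)q^{t-1}\ge(N/2)\beta^{L-1}$ maximal non-keys. □

### 3.2 Hardness Results for Algorithms that Read the Data

An algorithm that reads the relation need not list the maximal non-keys. Nevertheless, the construction also limits such algorithms, unless satisfiability can be solved exponentially faster than by exhaustive search.

**THEOREM 6.** *Let $0\le\gamma<1/2$ and $C\ge1$ be constants. Suppose a deterministic algorithm solves Problem 1 on all relations. Suppose also that it takes time $O(Nk^{\gamma L}(k\log N)^C)$, where $k=k(\mathbf r)$, whenever all minimal keys have two attributes. Then, for some $\varepsilon>0$, satisfiability of CNF formulas with $v$ variables and $m$ clauses can be decided in time $O(2^{(1-\varepsilon)v}m^{O(1)})$.*

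PROOF. Fix $t$ with $(1-2\gamma)(t-1)\ge2C+2$, and put $D=2^t+t-1$. By adding fewer than $D$ unused variables, we may assume $v=Dp$. Let $q=2^p$.

An assignment $\omega$ for $\mathbf r_{q,t}$ consists of exactly $v$ bits, which we identify with the variables of the formula. Each attribute then specifies a partial truth assignment. Together, the attributes of $S_\omega$ specify all of $\omega$.

For each clause, take a copy of $\mathbf r_{q,t}$. In this copy, make private all entries of each attribute whose partial assignment sets a literal of the clause to true. Then $S_\omega$ is a non-key of the copy if and only if $\omega$ falsifies the clause. Let $\mathbf r$ be the union of the copies, with disjoint sets of values.

Every edge of $G$ is a key of $\mathbf r$. So $\mathcal K(\mathbf r)$ is the edge set of $G$ if and only if every $S_\omega$ is a non-key of $\mathbf r$. This holds if and only if the formula is unsatisfiable.

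The relation $\mathbf r$ has $N=mq^{2^t}=m2^vq^{-(t-1)}$ rows. Put $k=k(\mathbf r_{q,t})$, which equals $k(\mathbf r)$ in the unsatisfiable case. Run the algorithm for the time it is allowed with these parameters. Answer "unsatisfiable" exactly when it halts with the edges of $G$.

It remains to bound that time. By Theorem 3, $q^2\le k=O(p^2q^2)$. Hence $\log_kN\le2^{t-1}(1+\log_km)$, and so $L\le t-1+2\log_km$. This gives $k^{\gamma L}\le mk^{\gamma(t-1)}$. The total time, including the construction of $\mathbf r$, is of order at most
$$m^{O(1)}p^{O(1)}\,2^v\,q^{-(1-2\gamma)(t-1)+2C}\ \le\ m^{O(1)}p^{O(1)}\,2^vq^{-2}.$$
Since $q=2^p=2^{v/D}$, we may take $\varepsilon=1/D$. □

The hypothesis that no such satisfiability algorithm exists appears in Cygan et al. [2016]. It allows clauses of any width, and the recent subexponential algorithms for bounded width do not refute it [MIT Hardness Group 2026, Section 1.2]. None of our other results uses a complexity assumption.

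## 4. THE SPLIT ALGORITHM

Throughout this section, $\mathcal C$ is any family of keys of $\mathbf r$, and $k\ge2$ is an integer with $k\ge n+\|\mathcal C\|$.

*Definition* 7. A set is *$\mathcal C$-tight* if it is both a non-key and a maximal $\mathcal C$-free set.

Every non-key is $\mathcal C$-free. So a tight set is a maximal non-key, and therefore an agree set. When $\mathcal C=\mathcal K(\mathbf r)$, all maximal non-keys are tight. By maximality, a tight set $S$ has the following property:
$$\text{for each }c\in R\setminus S\text{ there is }E\in\mathcal C\text{ with }c\in E\text{ and }E\setminus\{c\}\subseteq S. \tag{2}$$

Our aim is to list all tight sets. The algorithm is guided by a function $g(s)$ that measures the work per row on a set of $s$ rows. Let $\ell=\lceil\log k\rceil$, and let $\lambda$ be the least integer with $4^\lambda\ge128\,k\ln2k$. For integers $s\ge1$, put
$$\nu(s)=\max\{\ell,\ \lceil\log s\rceil-2\},\qquad g(s)=(\nu(s)/\ell)^\lambda.$$
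The function $g$ is nondecreasing and at least 1. Since $\nu(N)/\ell\le2^L$ and $4^\lambda<512\,k\ln2k$, we have
$$g(N)\le\Gamma(N,k). \tag{3}$$

A call of the algorithm works on a set $U$ of $M$ rows, and uses the following notation.

- For $1\le s\le M$, let $w(s)=g(s)/g(M)$. The *cost* of a nonempty set $W\subseteq U$ is $|W|\,w(|W|)$.
- For $Y\subseteq R$, the *$Y$-classes* are the classes of $U$ under agreement on $Y$. We write $s_c(u)$ for the size of the $\{c\}$-class of $u$. Classes always refer to the whole of $U$.
- An attribute $c$ is *heavy* at $u$ if $w(s_c(u))>1/4$. The set of attributes heavy at $u$ is $H(u)$.
- Let $\tau^*$ be the least $s$ with $w(s)>1/4$. A threshold $\tau$ is *admissible* if $\tau=2^j+1\le\tau^*$ for some integer $j\ge0$.

**Algorithm Split($U$).** Given a nonempty set $U$ of $M$ rows, report a collection of non-keys that includes every tight agree set of two rows of $U$.

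1. If $M\le2^{4\ell+1}$, report the agree sets of all pairs in $U$ and return.
2. Set $Z:=U$.
3. For each attribute $c$ in turn, choose an admissible threshold $\tau$ by the rule below. Call $u\in U$ *big* if $s_c(u)\ge\tau$. Then do the following.

   (a) For each $\{c\}$-class $D$ with $w(|D|)\le1/4$, form the *part* $D\cap Z$, if it is nonempty.

   (b) For each $E\in\mathcal C$ containing $c$, and each $(E\setminus\{c\})$-class $D$, let $D^+$ be the set of big rows of $D$. If $D^+\neq\emptyset$, cut $D\setminus D^+$ into blocks of exactly $|D^+|$ rows, followed by one smaller block, which may be empty. For each block $B$, form the part $D^+\cup B$.

   (c) Delete from $Z$ the big rows at which $c$ is not heavy.
4. Group the rows $u\in Z$ by the set $H(u)$ together with their values on it. For each group of at least two rows, report its set $H(u)$.
5. Call Split on every part.

*Rule for $\tau$.* Try every admissible threshold. Choose one that minimizes the total cost of the parts formed for $c$, minus one quarter of the number of rows deleted for $c$.

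The rule balances two effects. A low threshold deletes many rows, and deleted rows incur no cost in Step 3(a) for later attributes. But a low threshold also allows larger parts in Step 3(b).

### 4.1 The Complexity of the Algorithm

The next three lemmas concern a call that passes Step 1. In such a call, $\nu(M)=\lceil\log M\rceil-2\ge4\ell$.

**LEMMA 8.** *Let $u,v\in U$ be distinct, and suppose $S=ag(u,v)$ is tight. Then some part contains both $u$ and $v$, or Step 4 reports $S$.*

PROOF. Assume that no part contains both rows. Consider the round for an attribute $c$, and suppose both rows are in $Z$ when it begins.

If $c\in S$, the rows lie in the same $\{c\}$-class. Step 3(a) did not put them in a common part, so $c$ is heavy at both. Neither row is deleted.

If $c\notin S$, then by (2) the rows lie in the same $(E\setminus\{c\})$-class $D$, for some $E\in\mathcal C$ containing $c$. When $D^+\ne\emptyset$, the parts formed from $D$ cover $D$, and each contains $D^+$. So neither row is big, and neither is deleted. Since $\tau\le\tau^*$, the attribute $c$ is heavy at neither row.

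By induction over the rounds, both rows remain in $Z$, and $H(u)=H(v)=S$. They agree on $S$, so Step 4 reports it. □

The next inequality is the source of the constant $1/2$ in the exponent.

**LEMMA 9.** *If $1\le s,s'\le M$ and $ss'\le2M$, then $w(s)w(s')\le4^{-\lambda}$.*

PROOF. We must show that $\nu(s)\nu(s')\le\nu(M)^2/4$. If one factor equals $\ell$, it is at most $\nu(M)/4$, and the other is at most $\nu(M)$.

Otherwise, note that the integer $\lceil\log s\rceil+\lceil\log s'\rceil$ is less than $\log M+3$. It is therefore at most $\lceil\log M\rceil+2$. This gives $\nu(s)+\nu(s')\le\nu(M)$, and the inequality of arithmetic and geometric means finishes the proof. □

**LEMMA 10.** *Admissible thresholds exist, and the parts formed in Step 3 have total cost at most $M/2$.*

PROOF. Fix an attribute $c$ and the set $Z$ at the start of its round. Let $d_c$ be the number of members of $\mathcal C$ that contain $c$. We find a good threshold by averaging.

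Put $\theta_0=1/(8k)$, and draw $\theta$ uniformly from $[\theta_0,1/4]$. This interval has length between $1/8$ and $1/4$. Let $\tau$ be the least $s$ with $w(s)>\theta$, which exists because $w(M)=1$. We have $w(1)\le4^{-\lambda}\le\theta_0$, and $w(s)$ depends only on $\lceil\log s\rceil$. So $\tau$ has the form $2^j+1$. Also $\tau\le\tau^*$, so $\tau$ is admissible.

Write $a(u)=w(s_c(u))$. A row $u$ is big exactly when $a(u)>\theta$.

*The cost of Step 3(a).* Let $Z'=\{u\in Z: a(u)\le1/4\}$. The parts formed in this step cost at most $\sum_{u\in Z'}a(u)$. A row $u\in Z'$ is deleted when $\theta<a(u)$, which has probability at least $4(a(u)-\theta_0)$. If $\delta_c$ denotes the number of deleted rows, then
$$\sum_{u\in Z'}a(u)\le\frac14\,\mathbb E[\delta_c]+\frac M{8k}. \tag{4}$$

*The cost of Step 3(b).* Fix $E$ and $D$ with $D^+\ne\emptyset$. Since $E$ is a key, the rows of $D$ lie in different $\{c\}$-classes. At most $M/\tau$ such classes have size at least $\tau$, so $|D^+|\le M/\tau$.

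Each part $W$ formed from $D$ therefore satisfies $|W|\le M$ and $\tau|W|\le2M$. By Lemma 9,
$$w(|W|)\le4^{-\lambda}/w(\tau)\le4^{-\lambda}/\theta.$$
There are $\lfloor|D|/|D^+|\rfloor$ blocks, so the sizes of these parts sum to at most $2|D|$. Summing over $D$ and $E$, the step costs at most $2d_cM4^{-\lambda}/\theta$. Since $\mathbb E[1/\theta]\le8\ln2k$, its expected cost is at most
$$16\,d_cM\,4^{-\lambda}\ln2k\ \le\ \frac{d_cM}{8k}. \tag{5}$$

By (4) and (5), some admissible threshold satisfies
$$(\text{cost of the parts formed for }c)-\frac{\delta_c}4\ \le\ \frac{(1+d_c)M}{8k}.$$
The threshold chosen by the rule satisfies this as well. Now sum over $c$. Each row is deleted at most once, and $\sum_c(1+d_c)=n+\|\mathcal C\|\le k$. So the total cost is at most $M/4+M/8$. □

**THEOREM 11.** *Let $\mathcal C$ be a family of keys of a relation with $N$ rows and $n$ attributes, and let $k\ge\max\{2,n+\|\mathcal C\|\}$. There are at most $16k^4N\,\Gamma(N,k)$ sets that are $\mathcal C$-tight. They can be listed deterministically in time $N\,\Gamma(N,k)\,(k\log N)^{O(1)}$.*

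PROOF. By Lemma 10, the parts $W$ of a call on $M$ rows satisfy
$$\sum_W|W|\,g(|W|)\le\tfrac12Mg(M). \tag{6}$$
In particular, each part is a proper subset of $U$, so the recursion ends. By Lemma 8 and induction, Split($\mathbf r$) reports every tight set.

We claim that a call on $M$ rows, together with its descendants, makes at most $16k^4Mg(M)$ reports. For a call that stops in Step 1, this holds because $M\le2^{4\ell+1}\le32k^4$. For any other call, induction and (6) give at most
$$M/2+8k^4Mg(M)\le16k^4Mg(M)$$
reports. With (3), this proves the first assertion.

The same induction shows that the sizes of the row sets of all calls sum to at most $2Ng(N)$. A call spends time $(k\log N)^{O(1)}$ per row, excluding its recursive calls. Indeed, classes and groups are found by sorting, and there are $O(\log N)$ thresholds to try. The costs are integers of polylogarithmic length after multiplication by $\nu(M)^\lambda$.

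Every reported set is a non-key. So it is tight exactly when it is a maximal $\mathcal C$-free set, and this can be checked in time $k^{O(1)}$ without reading the data. We keep the sets that pass the check and remove duplicates. □

## 5. APPLYING THE SPLIT ALGORITHM TO BORDERS, MINIMAL KEYS, AND ARMSTRONG RELATIONS

Taking $\mathcal C=\mathcal K(\mathbf r)$ in Theorem 11 bounds the negative border.

**THEOREM 12.** *For all $N,k\ge2$, we have $\alpha(N,k)\le16k^4N\,\Gamma(N,k)$. If $N\to\infty$ with $\log k/\log\log N\to\infty$ and $\log k/\log N\to0$, then*
$$\alpha(N,k)=N\,k^{(1/2+o(1))\log\log_kN}.$$
*In this range, the same expression is the optimal worst-case number of queries of a query algorithm on relations with at most $N$ rows and $k(\mathbf r)\le k$.*

PROOF. The first claim follows from Theorem 11, since $\Gamma$ is nondecreasing in $N$. In the stated range, $L\to\infty$ and $\log N=k^{o(1)}$. So this bound and that of Corollary 5 both have the form $Nk^{(1/2+o(1))L}$. By Theorem 2, the optimal number of queries lies between $\alpha(N,k)-1$ and $\alpha(N,k)+k^2$. □

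For $k\ge2$ we have $512\,k\ln2k\le k^{11}$. Also, $x\log(1/x)\to0$ as $x=\log k/\log N\to0$. Hence both bounds of Theorem 11 are $N^{1+o(1)}$ whenever $k=N^{o(1)}$.

### 5.1 Finding Minimal Keys

Dualize and Advance scans the relation for each query, and the relations of Section 3 force at least $N$ queries. We keep its outer loop, but let one run of Split replace all the tests of transversals in an iteration.

**Algorithm All_Keys.** Given $\mathbf r$, compute $\mathcal K(\mathbf r)$ and $\mathcal A(\mathbf r)$.

1. Set $\mathcal C:=\emptyset$ and $X:=R$.
2. Shrink $X$ to a minimal key by trying to remove each attribute in turn. Add the result to $\mathcal C$.
3. Compute the family $\mathcal T$ of $\mathcal C$-tight sets by Theorem 11, with parameter $n+\|\mathcal C\|$.
4. Enumerate minimal transversals of $\mathcal C$ until one is found whose complement is not in $\mathcal T$. If one is found, let $X$ be that complement and go to Step 2.
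5. Output $\mathcal C$ and $\mathcal T$.

**THEOREM 13.** *All_Keys is correct. With $k=k(\mathbf r)$, it spends time $N\,\Gamma(N,k)\,(k\log N)^{O(1)}$ outside the transversal subroutine. It starts that subroutine $|\mathcal K(\mathbf r)|$ times, each time on a subfamily of $\mathcal K(\mathbf r)$, and each time requests at most $|\mathcal A(\mathbf r)|+1$ transversals.*

PROOF. A set $X$ found in Step 4 is a maximal $\mathcal C$-free set that is not tight. So it is a key, and the minimal key obtained from it is new. If no such set exists, every $\mathcal C$-free set is a non-key. Then $\mathcal C=\mathcal K(\mathbf r)$ and $\mathcal T=\mathcal A(\mathbf r)$. The claims about the subroutine follow, because $\mathcal T\subseteq\mathcal A(\mathbf r)$ in every iteration.

Step 3 uses a parameter $k'$ with $2\le k'\le k$. We have
$$L(N,k')\le L(N,k)+\log\log_{k'}k\le L(N,k)+\log_{k'}k.$$
Since $512\,k'\ln2k'\le(k')^{11}$, this gives $\Gamma(N,k')\le k^6\,\Gamma(N,k)$.

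There are at most $k$ iterations. In each, Step 2 sorts the relation at most $n$ times, and Step 4 makes at most $|\mathcal A(\mathbf r)|+1$ lookups in $\mathcal T$. Theorems 11 and 12 now give the time bound. □

**COROLLARY 14.** *If every minimal key of $\mathbf r$ has at most two attributes, All_Keys can be run in total time $N\,\Gamma(N,k)\,(k\log N)^{O(1)}$.*

PROOF. Remove the attributes that form singleton members of $\mathcal C$. The maximal $\mathcal C$-free sets are then the maximal independent sets of a graph. These can be listed with polynomial delay [Tsukiyama et al. 1977]. □

The algorithm need not know in advance that the keys are small, since it can switch to a general transversal subroutine when a larger key appears. It is therefore an algorithm of the kind considered in Theorem 6. Under the satisfiability hypothesis stated there, the coefficient $1/2$ of $L$ in its exponent cannot be lowered.

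### 5.2 The Size of Armstrong Relations

The bounds (1) leave a gap of order $\sqrt A$, which can be exponential in the size of $\mathcal K$. The true gap is quasi-polynomial.

**COROLLARY 15.** *Let $\mathcal K$ be a nonempty antichain of nonempty sets on $n\ge2$ attributes. Let $A$ be the number of maximal $\mathcal K$-free sets, and let $k=n+\|\mathcal K\|$. Then*
$$A\,k^{-O(\log n)}\le s(\mathcal K)\le A+1.$$
*There are families of two-element sets, with $k$ arbitrarily large, for which $s(\mathcal K)\le A\,k^{-\Omega(\log k)}$.*

PROOF. A smallest Armstrong relation has $s\le A+1\le2^n$ rows, so $L(s,k)\le\log n$. Theorem 12 gives $A\le s\,k^{O(\log n)}$.

For the second claim, take the minimal keys of $\mathbf r_{q,t}$ with $q=2^t$. By Theorem 3, $\log k=\Theta(t)$ and $A/s(\mathcal K)\ge2^{t(t-1)}$. □

Katona and Tichler [2005] gave explicit key families on $n$ attributes that need $2^{n-O(n\log\log n/\log n)}$ rows. Corollary 15 reduces the loss in the exponent to about $\sqrt n$.

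**COROLLARY 16.** *For every $n\ge4$ there is an explicit family $\mathcal K$ on $n$ attributes with $s(\mathcal K)\ge2^{\,n-O(\sqrt n\log n)}$.*

PROOF. Let $b$ be the largest even integer with $b^2\le n$. Choose $b$ disjoint groups of $b$ attributes each. Let $\mathcal K$ consist of all sets of size $b/2+1$ that lie within one group. Then
$$A=\binom b{b/2}^b\ge\left(\frac{2^b}{b+1}\right)^b=2^{\,n-O(\sqrt n\log n)},$$
and $k\le n+n2^b=2^{O(\sqrt n)}$. Apply Corollary 15. □

### 5.3 Functional Dependencies

Keys are often treated together with functional dependencies that have a fixed right-hand side. The two enumeration problems are equivalent under parsimonious reductions [Bläsius et al. 2022]. However, our upper bound does not carry over.

*Example* 17. Take an attribute $c$ and attributes $x_i,y_i$ for $1\le i\le2h$. For each $z\in\{0,1\}^h$, form two rows. Row $u_z$ has $c=0$ and $(x_i,y_i)=(z_i,1-z_i)$ for $i\le h$. Row $v_z$ has $c=1$ and $(x_{h+i},y_{h+i})=(z_i,1-z_i)$ for $i\le h$. All other entries are 0. There are $N=2^{h+1}$ rows.

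The pairs of rows that differ on $c$ are the pairs $u_z,v_{z'}$. Each such pair agrees on exactly one attribute from every $\{x_i,y_i\}$, and all $4^h$ choices occur. So the minimal nontrivial dependencies with right-hand side $c$ are the $2h$ dependencies $x_iy_i\to c$. Their total size is $O(\log N)$, yet there are $N^2/4$ maximal sets that do not determine $c$.

## 6. RELATED WORK

Boros et al. [2003b] consider a binary matrix with $N$ rows and a support threshold of $\sigma$ rows. They prove that, if some set is infrequent, the number of maximal frequent sets is at most $N-\sigma+1$ times the number of minimal infrequent sets. For $\sigma=2$ this gives $|\mathcal A(\mathbf r)|\le(N-1)|\mathcal K(\mathbf r)|$ for relations in which each column has at most one repeated value. Theorem 12 describes what happens without that restriction.

Boros et al. [2003a] consider an integer polymatroid function on $n$ elements and a threshold $T$. If $\beta$ minimal sets reach the threshold, they bound the number of maximal sets below it by $\max\{n,(n\beta)^{\log T}\}$. Keys fit this setting if one counts the pairs of rows that a set separates. But then $T=\binom N2$, and the bound is no better than counting pairs. Two of our ideas have antecedents in that work. Lemma 9 plays the role that submodularity plays in their proof. The use of subspaces to represent a disjoint union of cliques goes back to their examples, and our restrictions $P|_{z_j=a}$ are a representation of this kind. On their own, those restrictions give fewer maximal non-keys than rows. The tags $\varphi_j$ multiply the number by $N/q$ while keeping all minimal keys of size two.

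Minimum Armstrong relations have a long history. Demetrovics et al. [1985] show that the lower bound in (1) has the right order when $\mathcal K$ consists of all sets of one fixed size. In those examples $k$ exceeds $A$. Demetrovics and Gyepesi [1983] show by counting that some families need $2^n/n^{O(1)}$ rows. The closest predecessor of Corollary 15 is the work of Katona and Tichler [2005], who use an extremal problem on labelled trees. Their bound implies $s(\mathcal K)\ge A^{1-o(1)}$ for the particular families they construct. Theorem 12 gives this conclusion for every family with $k=A^{o(1)}$.

Practical key discovery algorithms avoid comparing all pairs by sampling some pairs and then validating candidate keys [Birnick et al. 2020]. We know of no earlier worst-case guarantee like Theorem 13. The outer loop of All_Keys is that of Gunopulos et al. [2003]. Treating common and rare values separately is a standard device, used for example in cycle detection [Alon et al. 1997].

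## 7. DISCUSSION

When a relation has $k=N^{o(1)}$, its negative border has nearly linear size, and the work on the data needed to find its keys is nearly linear too. In the range of Theorem 12, the worst-case overhead in the size of the border is $k^{(1/2+o(1))\log\log_kN}$, and every query algorithm must pay it.

Some gaps remain. For $k=\log^cN$ with a constant $c>2$, our bounds give an overhead of $k^{\Theta(\log\log N)}$ but do not determine the constant. Corollary 5 gives nothing for $k<36\log^2N$. At the other end, the factor $k^4$ in Theorem 11 is crude, so we do not know the smallest $k$ that allows $N^{2-o(1)}$ maximal non-keys.

Theorem 13 does not speed up the transversal computation, which may dominate the running time when the keys are large. Some dependence on that problem is unavoidable, since the standard Armstrong relation turns any instance of it into an instance of Problem 1.

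Finally, one can call an attribute set interesting when some combination of values on it occurs in at least $\sigma$ rows. This includes both frequent sets and non-keys as special cases. Step 3(b) of Split relies on a witness having only two rows, and we leave open whether the same running time can be reached for every $\sigma$.
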